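# Deep Regularized ResNets Collapse Unseen Inputs onto a Curve at the Global Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse describes where a deep classifier sends its training samples: to one point per class. Súkeník, Lampert and Mondelli showed that this geometry becomes globally optimal in regularized ResNets with LayerNorm as the depth $L$ grows. We ask where the optimal networks send the inputs that lie *between* the training samples. We study blocks with one linear layer, with weight decay on their weights and biases, and at least three overlapping classes. We prove that these inputs are sent onto a curve. The optimal feature maps are locally Lipschitz uniformly in $L$, so a fixed volume of inputs stays away from all class means. Yet the image of the whole convex hull of the data is covered by $O(\varepsilon^{-1-\gamma})$ balls of radius $\varepsilon$, for every $\gamma>0$ and every $\varepsilon\in[L^{-1/4},1]$. The exponent does not depend on the input dimension, the width or the number of classes. The cause is a rigidity theorem: optimal weight matrices are asymptotically rank-two saddles, which stretch one direction and contract another.

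## 1 Introduction

Papyan, Han and Donoho [1] observed that the last-layer features of a well-trained classifier take only $K$ values on the training set, one for each class. These values form a regular simplex aligned with the classifier. The phenomenon is called neural collapse (NC).

Much of its theory uses the unconstrained features model (UFM) [2, 3, 4], in which the features of the training samples are free variables. Súkeník, Lampert and Mondelli [5] justified this model for ResNets and transformers with LayerNorm. A motion of the features can be spread over many residual blocks at a vanishing cost in weight decay, so the global optima of deep networks approach those of the UFM.

This reduction keeps the values of the network on the training set and discards the function itself. It therefore raises a question that cannot be posed in the UFM: *what does the optimal feature map look like away from the training set?* Two answers are plausible. Since the blocks become free, the map could sharpen into a step function that sends almost every input to a class mean. Or it could deform space just enough to gather the samples, leaving the other features spread over many dimensions.

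We show that both answers are wrong. We use the ResNet of [5] with one linear layer per block. We make one change to its objective: the biases of the residual blocks are also penalized, with an arbitrary positive coefficient (see Remark 3.2). For cross entropy (CE) and mean squared error (MSE), we prove the following.

- **Unseen inputs do not collapse to points.** The optimal feature maps are locally Lipschitz uniformly in $L$. A ball of inputs of fixed radius is mapped a fixed distance away from all class means.
- **They collapse onto a curve.** The image of the convex hull of the data is connected and has dimension one at all scales above $L^{-1/4}$. This holds for overlapping classes. For large enough data sets in general position with $K\ge5$, it holds on the convex hull of at least half of the classes.
- **The optimal weights are rank-two saddles.** Up to a vanishing relative error in mean square, $W_l=\frac{\log L}{4L}(e_le_l^\top-u_lu_l^\top)$ with $e_l,u_l$ orthonormal. Along the way we find the optimal loss up to $O(\log L/L)$ and the layerwise decay of the within-class variability.

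The last item explains the first two. The cheapest way to collapse finitely many samples is to embed them in a tiny cap of the sphere, line the classes up along one direction, and stretch that direction. The simplex is formed only near the end of the network, by bending the resulting line.

## 2 Related work

**Collapse on unseen data.** Hui, Belkin and Nakkiran [6] introduced *weak test collapse*: at a fixed sample size, the test features concentrate on some $K$ points. They found experimentally that it fails under SGD. We prove that its large-depth analogue fails at the global optimum, and we identify what replaces it. Galanti, György and Hutter [7] bound the within-class variability on new samples by generalization arguments, in a regime where the sample size grows. The optimality results in [5, 10] describe the features of the training samples.

**Low-rank bias.** The closest result in spirit is due to Jacot [8]: on finite data, very deep fully connected networks have approximately rank-one optima. There, every layer pays for each dimension it transmits, and skip connections remove this cost. Boix-Adsera [9] recovers a rank bias in unnormalized ResNets with penalized embedding and unembedding matrices. He bounds the cost of a fixed function by notions of rank, multiplied by a squared logarithm that comes from rescaling the signal. In our setting the embedding is free and the features are normalized. The logarithm comes from collapse itself, and we describe the minimizers. Low-rank residual Jacobians were observed in trained ResNets by Li and Papyan [11].

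**Collapse across layers.** He and Su [12] observed that within-class variability decays geometrically across layers. This has been derived for deep linear networks [13, 14]. For ResNets, monotone decay is shown in [15] under the assumption that features move along straight lines.

**Techniques.** Splitting a motion over many blocks is the idea of [5, 9]. Moving points with single ReLU units is standard in neural control [16]. We also use the classical invariance of the cross-ratio under Möbius maps. The dimension bound adapts cone conditions [17] and iterated coverings [18] from the theory of attractors.

## 3 Preliminaries

**Notation.** There are $K\ge3$ classes $\mathcal X_1,\dots,\mathcal X_K\subset\mathbb R^{d_0}$ of $n$ samples each. The $N=Kn$ samples are distinct and form the columns of $X$, with one-hot labels $Y$. The width is $d\ge K+1$, and $\sigma$ is the ReLU. Let $P=I-\mathbf 1\mathbf 1^\top/d$, and let $\mathbb S$ be the unit sphere of $\mathbf 1^\perp\subset\mathbb R^d$. LayerNorm is $\mathrm{LN}(x)=\sqrt d\,Px/\|Px\|$. We consider only parameters for which every LayerNorm is defined on the training set.

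**ResNets.** The following is the architecture RN1 of [5], indexed so that it has $L$ residual blocks.

**Definition 3.1.** The network with parameters $\theta$ outputs $W_{\rm out}h_L(x)$, where
$$h_0(x)=\mathrm{LN}(W_{\rm in}x+b_{\rm in}),\qquad h_{l+1}=\mathrm{LN}\big(h_l+\sigma(W_lh_l+b_l)\big),\quad 0\le l<L .$$

**Objective and unconstrained features model.** Let $\mathcal L$ be the average CE loss or the MSE loss $\frac1{2N}\|\cdot-Y\|_F^2$. For a matrix $H$ with $N$ columns in $\sqrt d\,\mathbb S$, put
$$\mathcal L_{\rm UFM}(W,H)=\mathcal L(WH,Y)+\tfrac\lambda2\|W\|_F^2,$$
and let $\mathcal L^*$ be its minimum. For fixed $\lambda,\lambda_b>0$, the training objective is
$$\mathcal L_L(\theta)=\mathcal L_{\rm UFM}(W_{\rm out},h_L(X))+\sum_{l<L}\Big(\tfrac\lambda2\|W_l\|_F^2+\tfrac{\lambda_b}2\|b_l\|^2\Big).$$
As in [5], the embedding is not penalized. We write $\mathrm{NC1}=\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$ for the ratio of within-class to between-class variance.

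**Remark 3.2.** The objective of [5] has $\lambda_b=0$. In that case the nonlinear maps $x\mapsto\mathrm{LN}(x+\sigma(b))$ cost nothing, so the penalty does not control the function computed by the blocks. Our results hold for every $\lambda_b>0$ and are not claimed for $\lambda_b=0$.

**Definition 3.3.** For $A\ge0$, we call $\theta$ *$A$-optimal* if $\mathcal L_L(\theta)\le\inf\mathcal L_L+A\log L/L$.

Global optima are the case $A=0$. For $A>0$, such parameters exist whether or not the infimum is attained.

Some condition on the data is needed. For example, affinely independent samples are collapsed by the embedding alone.

**Assumption 3.4.** One of the following holds.

1. *Overlapping classes:* the convex hulls of any two classes have a common interior point.
2. *General position:* $K\ge5$, $n>3d_0$, and no $d_0+1$ samples lie on an affine hyperplane.

For a mixture of nondegenerate Gaussians, the first condition holds with probability tending to one as $n$ grows. The second condition allows the classes to be far apart.

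The positive constants $c,C,L_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the data, the loss, $d$, $\lambda$, $\lambda_b$ and $A$. They may change from line to line. A subscript, as in $C_\gamma$, marks a further dependence. Throughout,
$$T=\tfrac14\log(L/\log L),\qquad\text{so that}\qquad e^{-4T}=\log L/L\asymp T/L .$$

## 4 Main results

### 4.1 Analysis of the unconstrained features model

We first need a quantitative form of the known optimality of NC in the UFM [3, 4, 5]. Let $\delta$ be the largest distance between two features of the same class.

**Lemma 4.1.** *If $\mathcal L_{\rm UFM}(W,H)\le\mathcal L^*+c$, then features of different classes are at distance at least $c$, and $\mathcal L_{\rm UFM}(W,H)-\mathcal L^*\ge c\delta^2$. If $(W^*,H^*)$ is a minimizer, then $\mathcal L_{\rm UFM}(W^*,H)\le\mathcal L^*+C\|H-H^*\|_F^2$ for all feasible $H$.*

*Proof.* Let $M$ be the matrix of class means, $Z=WM$, and $m=\|M\|_F^2/(Kd)=1-\operatorname{tr}\Sigma_W/d$. By convexity, replacing each feature by its class mean does not increase the loss.

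The average of $Z_{kk}-Z_{jk}$ over $j\ne k$ equals $\operatorname{tr}((I-\mathbf 1\mathbf 1^\top/K)Z)/(K-1)$. This trace and $\operatorname{tr}Z$ are both at most $\|W\|_F\|M\|_F$. Jensen's inequality then gives $\mathcal L(WH,Y)\ge\phi(\|W\|_F\|M\|_F)$, where
$$\phi_{\rm CE}(s)=\log\big(1+(K-1)e^{-s/(K-1)}\big),\qquad \phi_{\rm MSE}(s)=\tfrac12(1-s/K)_+^2 .$$
With $\psi(s)=\phi(s\sqrt{Kd})+\lambda s^2/2$, we obtain
$$\mathcal L_{\rm UFM}(W,H)\ge\psi(\sqrt m\,\|W\|_F)+\tfrac\lambda2(1-m)\|W\|_F^2 .$$
The function $\psi$ is strongly convex with $\psi'(0)<0$, so it has a unique minimizer $s^*>0$. The value $\psi(s^*)$ is attained by collapsed features that form a centered regular simplex (CE) or an orthogonal frame (MSE), with $W\propto M^\top$. Hence $\mathcal L^*=\psi(s^*)$. A small gap forces $\|W\|_F\ge s^*/2$, and then the gap is at least $c\operatorname{tr}\Sigma_W\ge c\delta^2$.

At a minimizer, all the inequalities above are equalities. So all differences $Z_{kk}-Z_{jk}$ equal one positive number, and the class means are distinct. Compactness of the sublevel sets gives the separation. The last claim holds because $H^*$ minimizes a smooth function on a compact manifold. ∎

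### 4.2 Optimal deep ResNets map unseen inputs onto a curve

**Theorem 4.2.** *Let Assumption 3.4 hold, let $L\ge L_0$, and let $\theta$ be $A$-optimal. There is a set $\mathcal K$ of classes with the properties below. It contains all classes in case 1 and at least $K/2$ classes in case 2. The map $h_L$ is defined and continuous on the convex hull $\Omega$ of the samples of these classes, and:*

*(a) For $x$ in the interior of $\Omega$ and $x'\in\Omega$,*
$$\|h_L(x)-h_L(x')\|\le C\,\frac{\|x-x'\|}{\operatorname{dist}(x,\partial\Omega)} .$$

*(b) For any points $\mu_1,\dots,\mu_K\in\mathbb R^d$, the set $\{x\in\Omega:\min_k\|h_L(x)-\mu_k\|\ge c\}$ contains a ball of radius $c$.*

*(c) For all $\gamma>0$ and $\varepsilon\in[L^{-1/4},1]$, the number of balls of radius $\varepsilon$ needed to cover $h_L(\Omega)$ lies between $c\,\varepsilon^{-1}$ and $C_\gamma\,\varepsilon^{-1-\gamma}$. Moreover, $h_L(\Omega)$ lies within distance $\varepsilon$ of a polygonal path of length at most $C_\gamma\varepsilon^{-\gamma}$.*

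By (b), the $K$-means cost of the test features stays bounded below as $L\to\infty$, for any test density bounded below on $\Omega$. Up to normalization, this cost is the measure of weak test collapse used in [6]. The upper bound in (c) does not rely on the embedding having low rank. We prove it for the image of a full $(d-2)$-dimensional cap that contains the embedded data. Appendix A contains the full proof, which we outline here.

*Proof sketch.* Take two samples from each of two classes. Their cross-ratio is the product of the two within-class distances divided by the product of two between-class distances. For suitable samples, the embedding cannot make it small, while collapse makes it of order $\delta^2$.

To first order, the normalization in a block does not affect the cross-ratio. A sharp inequality, Lemma 4.4 below, shows that a block of cost $\lambda a^2$ lowers its logarithm by at most $4a$. A construction matches the resulting lower bound on $\sum_l a_l$ up to an *additive constant*. Hence, in an optimal network, the total slack in the inequality is bounded, although $\sum_la_l$ diverges.

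This has two consequences. First, no two inputs separate much more than the classes do, which gives (a) and (b). Second, almost all blocks are close to the equality case, a saddle $S=ee^\top-uu^\top$. Since the ReLU is monotone, the difference $\Delta$ of two solutions of $\dot y=\sigma(Sy+b)$ satisfies $\frac{d}{dt}\Delta^\top S\Delta\ge2\|\dot\Delta\|^2$. So two points can move far apart only by separating along $e$. Iterating this gives (c).

**Corollary 4.3.** *Under Assumption 3.4, every sequence of $A$-optimal networks with $L\to\infty$ has a subsequence along which $\Omega$ is fixed and $h_L$ converges locally uniformly in the interior of $\Omega$. The limit is locally Lipschitz. Its image is connected and has Hausdorff and box dimension exactly one.*

*Proof.* There are finitely many choices of $\mathcal K$, so (a) and the Arzelà–Ascoli theorem give the subsequence. By (b), the limit is not constant. Its image is therefore connected with more than one point, and has dimension at least one. The covering bound in (c) passes to the limit. ∎

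This is the sense in which we use the word curve. We do not exclude that it branches.

**The tolerance $\log L/L$ is the right one.** The construction in Lemma A.1 uses a piecewise linear function $g$ that interpolates the labels. We may choose $g$ with values in $[1,K]$ on the range of the data, and integer-valued outside a set of arbitrarily small length. The network then sends all but an arbitrarily small part of $\Omega$ to within $o(1)$ of the class means. By Theorem 4.5(a), it is $A$-optimal for some $A$ depending on $g$. So (b) fails if $A$ tends to infinity with $L$, however slowly. Test collapse can thus be bought for a vanishing fraction of the total cost of the blocks, and ruling it out requires more than the leading term of the loss.

### 4.3 Optimal residual blocks are rank-two saddles

Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$. These are the difference quotients of the ReLU. The next lemma shows that using different activation patterns on two pairs of points does not help to stretch one pair relative to the other.

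**Lemma 4.4.** *Let $v,v'$ be unit vectors, let $D,D'\in\mathcal D$, and put $\Gamma=Dvv^\top-D'v'v'^\top$. Then $\|\Gamma\|_F^2\le2$, and*
$$\|v-Dv\|+\|v'-D'v'\|+|\langle v,v'\rangle|\le C\,(2-\|\Gamma\|_F^2)^{1/4}.$$

*Proof.* Put $\alpha=\|v-Dv\|$, $\beta=\|v'-D'v'\|$, $\nu=\langle v,v'\rangle$ and $\nu'=\langle Dv,D'v'\rangle$. By symmetry, assume $\alpha\ge\beta$. Since $t^2+(1-t)^2\le1$ on $[0,1]$, we have $\|Dv\|^2\le1-\alpha^2$ and $\|D'v'\|^2\le1-\beta^2$. From $\nu-\nu'=\langle v-Dv,v'\rangle+\langle Dv,v'-D'v'\rangle$ we get
$$(\nu-\nu')^2\le\big(\alpha+\beta\sqrt{1-\alpha^2}\big)^2\le(\alpha^2+\beta^2)(2-\alpha^2).$$
Therefore
$$\|\Gamma\|_F^2=\|Dv\|^2+\|D'v'\|^2+\tfrac12(\nu-\nu')^2-\tfrac12(\nu+\nu')^2\le2-\tfrac12\alpha^4-\tfrac12(\nu+\nu')^2 .$$
Together with $|\nu-\nu'|\le2\alpha$, this proves both claims. ∎

**Theorem 4.5.** *In the setting of Theorem 4.2:*

*(a) The optimal loss satisfies*
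$$\inf\mathcal L_L=\mathcal L^*+\frac{\lambda}{16}\,\frac{\log^2(L/\log L)}{L}+O\Big(\frac{\log L}L\Big).$$

*(b) There are orthonormal pairs $e_l,u_l\in\mathbf 1^\perp$ such that*
$$\sum_{l<L}\Big\|W_l-\frac TL(e_le_l^\top-u_lu_l^\top)\Big\|_F^2\le\frac{C}{\sqrt{\log L}}\sum_{l<L}\|W_l\|_F^2 .$$

*(c) Let $\mathrm{NC1}_l$ be computed at layer $l$ on the classes in $\mathcal K$. Then $\mathrm{NC1}_L\asymp\log L/L$, and for $l\ge CL/\log L$,*
$$\log\mathrm{NC1}_l=-\frac lL\log L+O\big(\sqrt{\log L}\big).$$

The leading terms depend neither on the data nor on the width. The rank in (b) is two for every number of classes, although the final class means span at least $K-1$ dimensions.

## 5 Conclusion

An optimal deep ResNet maps the training set close to $K$ points, and the region between the samples close to a one-dimensional set joining them. The first fact is visible in the UFM. The second is decided by the part of the objective that vanishes in the reduction to the UFM.

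The results are asymptotic in $L$ for fixed data. They become informative only when $\log L$ is large compared with data-dependent constants, and we make no claim about practical depths or about the solutions found by gradient descent. We do not know whether the limiting curve has finite length. The proof uses three classes to confine the data to a small cap, and it uses that a block acts on each input separately. Binary classification, transformers, pre-LN networks and blocks with two linear layers are not covered.

## A Deferred proofs

We divide all features by $\sqrt d$, so that they lie on $\mathbb S$. Block $l$ then acts by
$$y\mapsto\frac{y+F_l(y)}{\|y+F_l(y)\|},\qquad F_l(y)=P\sigma(W_ly+b_l/\sqrt d).$$
The embedding is $x\mapsto E(x)/\|E(x)\|$, where $E(x)=P(W_{\rm in}x+b_{\rm in})$.

### A.1 An upper bound on the loss

**Lemma A.1.** *For $L\ge L_0$, we have $\inf\mathcal L_L\le\mathcal L^*+\lambda T^2/L+CT/L$.*

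*Proof.* Fix orthonormal $z,e,u\in\mathbf 1^\perp$, and write $[\alpha,\beta]$ for the normalization of $z+\alpha e+\beta u$. Put $\rho=e^{-T}$ and $a=(T+C_0)/L$, with $C_0$ chosen below. Take a linear functional $\pi$ that is injective on the samples, and embed $x$ as $[0,\rho\pi(x)]$. The blocks are arranged in three stages.

*Sorting.* Choose $g(t)=\sum_j\nu_j\sigma(t-\xi_j)$, independent of $L$, with $g(\pi(x))=k$ for $x\in\mathcal X_k$. Let $m=\lceil1/a\rceil$. For each $j$, use $m$ blocks with zero bias and weight
$$\tfrac1m(\nu_je+|\nu_j|\mathbf 1)(u-\rho\xi_jz)^\top .$$
The left factor has nonnegative entries, $P\mathbf 1=0$, and $\sigma$ is positively homogeneous. So such a block maps $[\alpha,\beta]$ exactly to $[\alpha+\frac{\nu_j}m\sigma(\beta-\rho\xi_j),\beta]$. After this stage, a sample $x\in\mathcal X_k$ is at $[\rho k,\rho\pi(x)]$. The cost is $O(a)$.

*Stretching.* Let $m'=\lceil T/a\rceil$ and $R=K+\max_x|\pi(x)|$, the maximum being over the samples. For $0\le i<m'$, use a block with zero bias and weight
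$$a(ee^\top-uu^\top)+aR\rho(1+a)^i\,\mathbf 1z^\top .$$
By induction on $i$, all pre-activations of the samples are nonnegative, and the block acts on the samples by $[\alpha,\beta]\mapsto[(1+a)\alpha,(1-a)\beta]$. We have $\rho(1+a)^{m'}=1+O(T^2/L)$ and $\rho(1-a)^{m'}\le e^{-2T}$. So class $k$ ends within $Ce^{-2T}$ of $[k,0]$. The cost is at most
$$\lambda m'a^2+Ca^2\rho^2\sum_{i<m'}(1+a)^{2i}\le\lambda Ta+Ca .$$

*Bending.* For $v,w\in\mathbb S$ and $\beta\in\mathbb R$, consider the Lipschitz vector field
$$V(y)=\sigma(\langle w,y\rangle+\beta)\,(v-\langle v,y\rangle y).$$
The block with weight $s(v+\mathbf 1)w^\top$ and bias $s\sqrt d\,\beta(v+\mathbf 1)$, where $s>0$, acts as $y\mapsto y+sV(y)+O(s^2)$.

By the choice of $v$, the flow of $V$ can carry the center $w$ of a small open cap to any point of that cap, while fixing everything outside the cap. The field $-V$ has the same form. Hence reachability by finitely many such flows is an equivalence relation with open classes on $K$-tuples of distinct points of $\mathbb S$. The space of these tuples is connected, because $\dim\mathbb S\ge2$. So a fixed composition of flows carries the points $[k,0]$ to the class means of a UFM minimizer $(W^*,H^*)$. We discretize it with $O(1/a)$ steps of size at most $a$. Both the cost and the discretization error are $O(a)$.

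The three stages use at most $(T+C)/a$ blocks, with $C$ independent of $C_0$. Take $C_0=C$, set the remaining blocks to zero, and put $W_{\rm out}=W^*$. The final features are within $Ce^{-2T}$ of the optimal ones. By Lemma 4.1, the objective is at most $\mathcal L^*+Ce^{-4T}+\lambda Ta+Ca$. ∎

### A.2 What the embedding cannot do

**Lemma A.2.** *Let Assumption 3.4 hold, and consider an embedding under which samples of different classes have different features. There is a set $\mathcal K$ of classes, of the size stated in Theorem 4.2, and there are embedded samples $p_k,q_k$ of each class $k\in\mathcal K$, such that*
$$\chi_{jk}:=\frac{\|p_j-q_j\|\,\|p_k-q_k\|}{\|p_j-p_k\|\,\|q_j-q_k\|}\ge c\qquad\text{for all distinct }j,k\in\mathcal K .$$
*The constant does not depend on the embedding.*

*Proof. Case 1.* Let $\varrho_k$ be the diameter of the embedded class $k$, and suppose that $\varrho_1$ is the smallest. Let $z$ be an embedded sample of class 1. We claim that each class $k$ has an embedded sample $p_k$ with $\|p_k-z\|\le C\varrho_1$.

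This is trivial if $\varrho_1\ge1$. Otherwise write $E=\ell z+G$, with $\ell$ and $G$ affine and $G\perp z$. Then $\ell>0$ and $\|G\|\le2\varrho_1\ell$ on $\mathcal X_1$, hence on its convex hull. This hull contains a fixed ball centered at a point $o\in\operatorname{conv}\mathcal X_k$. On that ball $\ell\le2\ell(o)$, so $\|G\|\le4\varrho_1\ell(o)$. Since $G$ is affine, $\|G\|\le C\varrho_1\ell(o)$ on all samples. Some $x\in\mathcal X_k$ has $\ell(x)\ge\ell(o)$, and its feature is within $\|G(x)\|/\ell(x)\le C\varrho_1$ of $z$. This proves the claim.

Now choose $q_k$ with $\|p_k-q_k\|\ge\varrho_k/2$. If $\varrho_j\le\varrho_k$, then $\|p_j-p_k\|\le C\varrho_j$ and $\|q_j-q_k\|\le C\varrho_k$. Hence $\chi_{jk}\ge c$.

*Case 2.* Suppose that the conclusion fails with $c=1/i$ for some embedding $E_i$, for every $i$. As a linear map of $(x,1)$, each $E_i$ has rank at least two, since it produces at least three different features. Use its singular value decomposition. Up to scaling and an isometry of the target, $E_i=(\ell_i,\rho_iG_i)$ with $\rho_i\in(0,1]$. Here all coefficients of $\ell_i$ and $G_i$ are bounded, and $\ell_i$ and the first component $g_i$ of $G_i$ have orthonormal coefficient vectors. Pass to a subsequence along which $\ell_i\to\ell$ and $g_i\to g$.

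At most $d_0$ samples have $\ell=0$. So each class has more than $d_0$ samples on which $\ell$ has one strict sign. This sign is the same, say positive, for a set $\mathcal K$ of at least $K/2$ classes. For every $t$, the nonzero affine function $g-t\ell$ vanishes on at most $d_0$ samples. So each class in $\mathcal K$ has two samples with $\ell>0$ and different values of $g/\ell$. Let $p_k,q_k$ be their features under $E_i$.

For large $i$, these features are the normalizations of $(1,\rho_iG_i/\ell_i)$, with $G_i/\ell_i$ bounded. Normalization is bi-Lipschitz on bounded subsets of the hyperplane where the first coordinate is 1. So all distances in $\chi_{jk}$ are $O(\rho_i)$, and those in the numerator are at least a constant times $\rho_i$. Thus $\chi_{jk}$ stays bounded below, a contradiction. ∎

We call the points $p_k,q_k$ *anchors*. We call $(p_k,q_k)$ a *within-class pair*, and $(p_j,p_k)$ and $(q_j,q_k)$ *between-class pairs*. In both cases $|\mathcal K|\ge3$, and we relabel so that $1,2,3\in\mathcal K$. A superscript $l$ denotes the position of a point after $l$ blocks. We omit it when the layer is clear.

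### A.3 The action of one block

Define the *duration* $a_l\ge0$ of block $l$ by
$$2a_l^2=\|W_l\|_F^2+(\lambda_b/\lambda)\|b_l\|^2,$$
so that the block costs $\lambda a_l^2$. Put $t_l=\sum_{i<l}a_i$ and $\tau=t_L$. Let $\kappa_l(y)=\langle y,F_l(y)\rangle$. On $\mathbb S$, both $F_l$ and $\kappa_l$ are bounded by $Ca_l$ and are $Ca_l$-Lipschitz.

For distinct $y,y'\in\mathbb S$, write $\Delta=y-y'$ and call $v=\Delta/\|\Delta\|$ the *direction* of the pair. There is $D\in\mathcal D$ with $F_l(y)-F_l(y')=PDW_l\Delta$. Define the *rate* of the pair by
$$r_l(y,y')=\langle v,PDW_lv\rangle=\langle W_l,Dvv^\top\rangle .$$
Let $r_l^+$ and $r_l^-$ be the maximum and minimum of $\langle W_l,Dvv^\top\rangle$ over all $D\in\mathcal D$ and all unit $v$. By Lemma 4.4,
$$r_l^+-r_l^-\le\sqrt2\,\|W_l\|_F\le2a_l. \tag{1}$$

**Lemma A.3.** *Let $a_l\le c$. Let $\Delta_+$ be the difference of the images of $y$ and $y'$, and let $\Pi_y=P-yy^\top$ be the orthogonal projection onto the tangent space at $y$. Then*
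$$\log\frac{\|\Delta_+\|}{\|\Delta\|}=r_l(y,y')-\frac{\kappa_l(y)+\kappa_l(y')}2+O(a_l^2), \tag{2}$$
$$\Delta_+=\Delta+\Pi_yDW_l\Delta+O\big((\|F_l(y')\|+a_l^2)\|\Delta\|\big). \tag{3}$$

*Proof.* We drop the index $l$. The function $\|y+F\|^{-1}=(1+2\kappa+\|F\|^2)^{-1/2}$ differs from $1-\kappa$ by a function that is bounded by $Ca^2$ and is $Ca^2$-Lipschitz. So the block differs from $y\mapsto y+F(y)-\kappa(y)y$ by a $Ca^2$-Lipschitz map, and
$$\Delta_+=\Delta+PDW\Delta-\big(\kappa(y)y-\kappa(y')y'\big)+O(a^2\|\Delta\|).$$
In particular $\Delta_+-\Delta=O(a\|\Delta\|)$, so the left side of (2) equals $\langle v,\Delta_+-\Delta\rangle/\|\Delta\|+O(a^2)$. Now (2) follows from the identity
$$\langle v,y\rangle=-\langle v,y'\rangle=\|y-y'\|/2. \tag{4}$$
Equation (3) follows from
$$\kappa(y)y-\kappa(y')y'=yy^\top DW\Delta+\kappa(y')\Delta+\langle\Delta,F(y')\rangle y .\qquad∎$$

### A.4 Proof of Theorem 4.5

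Let $\theta$ be $A$-optimal. By Lemma A.1,
$$\big(\mathcal L_{\rm UFM}-\mathcal L^*\big)+\lambda\sum_la_l^2\le\lambda T^2/L+CT/L. \tag{5}$$
The right side tends to zero. So, for large $L$, Lemma 4.1 applies and Lemma A.3 applies to every block. Different classes are separated at the last layer, hence distinct at layer 0, and Lemma A.2 provides $\mathcal K$ and the anchors.

**Step 1: the total duration.** Apply (2) to the four distances in $\chi_{jk}$. Each of the four anchors occurs once in the numerator and once in the denominator, so the terms $\kappa_l$ cancel. We obtain
$$\log\chi_{jk}^l=\log\chi_{jk}^0-4t_l+\sum_{i<l}\zeta_i^{jk}+O(1), \tag{6}$$
where
$$\zeta_l^{jk}=2(2a_l-r_l^++r_l^-)+\sum_{\rm between}(r_l^+-r_l)+\sum_{\rm within}(r_l-r_l^-).$$
The two sums run over the pairs in the denominator and in the numerator of $\chi_{jk}$, respectively. By (1), every term is nonnegative.

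Since $\chi_{jk}^0\ge c$ and $\chi_{jk}^L\le C\delta^2$, equation (6) gives $\delta^2\ge ce^{-4\tau}$. Also $\sum a_l^2\ge\tau^2/L$. Combining this with (5) and Lemma 4.1,
$$ce^{-4\tau}\le\mathcal L_{\rm UFM}-\mathcal L^*\le\lambda(T^2-\tau^2)/L+CT/L .$$
Dividing by $T/L$ gives $ce^{4(T-\tau)}\le2\lambda(T-\tau)+C$. Hence $|T-\tau|\le C$, and therefore
$$\tau=T+O(1),\qquad\delta\asymp e^{-2T},\qquad\sum_l(a_l-T/L)^2\le CT/L. \tag{7}$$
In particular, $\mathcal L_L(\theta)\ge\mathcal L^*+\lambda T^2/L-CT/L$. Applied with $A=1$, this and Lemma A.1 prove (a).

Put $\zeta_l=\sum_{j<k}\zeta_l^{jk}$. By (6) at $l=L$ and by (7), we have $\log\chi^0_{jk}+\sum_l\zeta_l^{jk}\le C$. Since $\chi_{jk}^0\ge c$, it follows that
$$\sum_l\zeta_l\le C,\qquad\chi_{jk}^l\asymp e^{-4t_l}\quad\text{for all }l. \tag{8}$$

**Step 2: the blocks are close to saddles.** Put $\eta_l=(\zeta_l/a_l)^{1/4}$. If $a_l=0$, put $\eta_l=1$; the estimates of this step and the next are then trivial. We have $\eta_l\le C$ and $\sum a_l\eta_l^4\le C$.

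Take any between-class pair, with direction $v$ and matrix $D$, and any within-class pair, with direction $v'$ and matrix $D'$. Define $\Gamma$ as in Lemma 4.4. The difference of the two rates is $\langle W_l,\Gamma\rangle\ge2a_l-3\zeta_l$. Hence
$$\|W_l-a_l\Gamma\|_F^2+\frac{\lambda_b}\lambda\|b_l\|^2+a_l^2(2-\|\Gamma\|_F^2)=4a_l^2-2a_l\langle W_l,\Gamma\rangle\le6a_l^2\eta_l^4 .$$
All three terms on the left are nonnegative. By Lemma 4.4,
$$Dv=v+O(\eta_l),\qquad D'v'=v'+O(\eta_l),\qquad\langle v,v'\rangle=O(\eta_l), \tag{9}$$
$$W_l=a_l(vv^\top-v'v'^\top)+O(a_l\eta_l),\qquad b_l=O(a_l\eta_l). \tag{10}$$

Let $e_l$ and $u_l$ be the directions of $(p_1,p_2)$ and $(p_1,q_1)$ at layer $l$, and put $S_l=e_le_l^\top-u_lu_l^\top$. Comparing (10) for different pairs shows that every between-class direction is $\pm e_l+O(\eta_l)$.

By Cauchy–Schwarz and (7),
$$\sum_la_l^2\eta_l^2\le\frac TL\sum_la_l\eta_l^2+C\sum_la_l\Big|a_l-\frac TL\Big|\le\frac{CT^{3/2}}L .$$
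With (7) and (10), this gives $\sum_l\|W_l-\frac TLS_l\|_F^2\le CT^{3/2}/L$. Replacing $u_l$ by a nearest vector of $\mathbb S$ orthogonal to $e_l$ changes $S_l$ by $O(\eta_l)$, and so preserves this bound. After that replacement, the matrices $\frac TLS_l$ have total squared norm $2T^2/L$. This proves (b). Below, $u_l$ and $S_l$ keep their original meaning.

**Step 3: the anchors lie in a small cap.** By (4), $\langle e_l,p_j+p_k\rangle=O(\eta_l)$ for all distinct $j,k\in\mathcal K$. Given a third class $i$, we can write
$$2p_j=(p_j+p_k)+(p_j+p_i)-(p_k+p_i).$$
So $\langle e_l,p_j\rangle=O(\eta_l)$, and (4) gives $\|p_j-p_k\|=O(\eta_l)$. The same argument applies to the points $q_k$. Since $\chi_{12}^l\le C$, one of $\|p_1-q_1\|$ and $\|p_2-q_2\|$ is $O(\eta_l)$. Thus the set of all anchors has diameter $O(\eta_l)$.

By (4) again, $\langle u_l,p_1\rangle=O(\eta_l)$. Together with (10), this shows that
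$$\|y-p_1^l\|=O(\eta_l)\quad\Longrightarrow\quad|\langle e_l,y\rangle|+|\langle u_l,y\rangle|=O(\eta_l),\quad\|F_l(y)\|=O(a_l\eta_l). \tag{11}$$

**Step 4: distances between anchors.** Put $\omega_l=a_l\eta_l+a_l^2$. For a set $I$ of blocks with total duration $t$, Hölder's inequality gives
$$\sum_{l\in I}\omega_l\le t^{3/4}\Big(\sum_{l\in I}\zeta_l\Big)^{1/4}+\sum_{l\in I}a_l^2\le\gamma t+C_\gamma\qquad\text{for every }\gamma>0. \tag{12}$$
By (2) and (9)–(11), block $l$ changes the logarithm of each between-class distance by $a_l+O(\omega_l)$. It changes the logarithm of each within-class distance by $-a_l+O(\omega_l)$.

Summing backward from layer $L$, each between-class distance is at most $Ce^{-(\tau-t_l)/2}$. Summing forward, each within-class distance is at most $Ce^{-t_l/2}$ times its initial value. It follows that
$$\sum_la_l\operatorname{diam}\{\text{anchors at layer }l\}\le C. \tag{13}$$

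Next we compare pairs with each other. Let $(y,y')$ be any pair of distinct points, and let $(z,z')$ be a between-class or within-class pair. Put $R_l=\|y^l-y'^l\|/\|z^l-z'^l\|$, and let $\varrho_l$ be the diameter of these four points. A between-class pair has rate at least $r_l^+-\zeta_l$, and a within-class pair has rate at most $r_l^-+\zeta_l$. Since $\kappa_l$ is $Ca_l$-Lipschitz, (2) gives
$$\log R_{l+1}-\log R_l\le\zeta_l+Ca_l(\varrho_l+a_l)\qquad\text{if }(z,z')\text{ is between-class}, \tag{14}$$
$$\log R_l-\log R_{l+1}\le\zeta_l+Ca_l(\varrho_l+a_l)\qquad\text{if }(z,z')\text{ is within-class}. \tag{15}$$

Let $s_l=\|p_1^l-p_2^l\|$ and $w_l=\|p_1^l-q_1^l\|$. At layer $L$, all between-class distances are $\asymp1$. All within-class distances at that layer are $\asymp\delta$, because each is at most $\delta$ and the product of any two is at least $c\delta^2$, by (7) and (8). For pairs of anchors, the right sides of (14) and (15) have bounded sums, by (8) and (13). So at every layer, all between-class distances are $\asymp s_l$ and all within-class distances are $\asymp w_l$. With (8) and (12), we obtain
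$$w_l\asymp s_le^{-2t_l},\qquad c_\gamma s_0e^{(1-\gamma)t_l}\le s_l\le Ce^{-(\tau-t_l)/2},\qquad\sum_la_lw_l\le Cw_0\le Ce^{-\tau/2}. \tag{16}$$

**Step 5: the remaining samples.** Let $y\ne p_k$ be an embedded sample of a class $k\in\mathcal K$, and put $R_l=\|y^l-p_k^l\|/w_l$. Then $R_L\le C$, and $R_l\le2R_{l+1}$ because the durations are small. Apply (15), with $\varrho_l\le R_lw_l+Cs_l$, and sum:
$$\log R_l\le C_1+C\sum_{i\ge l}a_iw_iR_{i+1}.$$
By (16), $\sum a_iw_i\to0$ as $L\to\infty$. Backward induction therefore gives $R_l\le e^{C_1+1}$ for large $L$. Thus
$$\|y^l-p_k^l\|\le Cw_l\qquad\text{for all samples }y\text{ of class }k\in\mathcal K\text{ and all }l. \tag{17}$$

Consequently $\operatorname{tr}\Sigma_W^l\asymp w_l^2$. Once $t_l\ge C$, we also have $\operatorname{tr}\Sigma_B^l\asymp s_l^2$, and then $\mathrm{NC1}_l\asymp e^{-4t_l}$. Finally, (7) gives $t_L=T+O(1)$ and $|t_l-lT/L|\le C\sqrt{lT/L}$. This proves (c). ∎

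### A.5 Proof of Theorem 4.2

We keep the notation of A.4. By (16) and (17), all embedded samples of the classes in $\mathcal K$ lie in a cap
$$\mathcal C=\{y\in\mathbb S:\|y-p_1^0\|\le Cs_0\},$$
and $s_0\to0$ as $L\to\infty$. The positive multiples of the points of a small cap form a convex set that does not contain $0$. Since $E$ is affine, the embedding is defined on all of $\Omega$ and maps it into $\mathcal C$. The blocks are defined and continuous on all of $\mathbb S$, so $h_L$ is continuous on $\Omega$.

**Step 1: no two points separate much more than the classes.** For $y\in\mathcal C$ with $y\neq p_1^0$, put $R_l=\|y^l-p_1^l\|/s_l$. By (14), with $\varrho_l\le(R_l+1)s_l$,
$$\log R_l\le C_2+C_3\sum_{i<l}a_is_iR_i .$$
By (16), $\sum_{i<l}a_is_i\le Ce^{-(\tau-t_l)/2}$. Choose $C_4$ so that $C_3e^{C_2+1}\sum_{i<l}a_is_i\le1$ whenever $t_l\le\tau-C_4$. Induction gives $R_l\le e^{C_2+1}$ for these $l$. The remaining blocks have total duration at most $C_4+1$, and each changes $\log R_l$ by $O(a_l)$. Hence, for all $l$,
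$$\|y^l-p_1^l\|\le Cs_l\qquad(y\in\mathcal C). \tag{18}$$
Now apply (14) to two points of $\mathcal C$, with $\varrho_l\le Cs_l$. Since $s_L\asymp1$, we get
$$\|y^L-y'^L\|\le C\,\|y^l-y'^l\|/s_l\qquad(y,y'\in\mathcal C,\ 0\le l\le L). \tag{19}$$

**Step 2: proof of (a) and (b).** Write $E=\ell\,p_1^0+G$ with $G\perp p_1^0$. On $\Omega$ we have $\ell>0$ and $\|G\|\le Cs_0\ell$. Rescale $E$ so that $\max_\Omega\ell=1$. Under either case of Assumption 3.4, the convex hull of each class contains a fixed ball. So the affine maps $\ell$ and $G$ have Lipschitz constants at most $C$ and $Cs_0$. The distance between the embeddings of $x$ and $x'$ is at most the norm of
$$\frac{G(x)}{\ell(x)}-\frac{G(x')}{\ell(x')}=\frac{G(x)-G(x')}{\ell(x)}+\frac{G(x')}{\ell(x')}\cdot\frac{\ell(x')-\ell(x)}{\ell(x)} .$$
With (19) at $l=0$, this gives
$$\|h_L(x)-h_L(x')\|\le C\|x-x'\|/\ell(x)\qquad(x,x'\in\Omega). \tag{20}$$
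We have both $\ell(x)\ge\|\nabla\ell\|\operatorname{dist}(x,\partial\Omega)$ and $\ell(x)\ge1-\|\nabla\ell\|\operatorname{diam}\Omega$. Hence $\ell(x)\ge c\operatorname{dist}(x,\partial\Omega)$, which proves (a).

In particular, $\ell\ge c$ at the center of the fixed ball in $\operatorname{conv}\mathcal X_k$, and hence at some sample $x_k\in\mathcal X_k$, for $k=1,2$. So $\ell\ge c$ on the segment $[x_1,x_2]$. The image of this segment is connected, and its endpoints are at distance at least some constant $c_1>0$. It cannot be covered by $K$ balls of radius $c_1/(4K)$. So some $x$ on the segment has $\min_k\|h_L(x)-\mu_k\|\ge c_1/(4K)$. By (20), half of this bound holds for all $x'\in\Omega$ within a fixed distance of $x$. Since $\Omega$ is convex with nonempty interior, these points include a ball of fixed radius. This proves (b).

**Step 3: a cone inequality.** For $y,y'\in\mathcal C$, put $\Delta_l=(y^l-y'^l)/s_0$. By (18) and Step 3 of A.4, both points are within $Cs_l=O(\eta_l)$ of $p_1^l$. So (11) applies to them, and (3) and (10) give
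$$\Delta_{l+1}=\Delta_l+a_lg_l+O(\omega_l\|\Delta_l\|),\qquad g_l=\Pi_{y^l}D_lS_l\Delta_l, \tag{21}$$
with $D_l\in\mathcal D$. The matrix $S_l$ is a difference of two orthogonal projections, so $\|g_l\|\le\|D_lS_l\Delta_l\|\le\|\Delta_l\|$. By (11), $\Pi_{y^l}S_l=S_l+O(\eta_l)$. Since $D_l\succeq D_l^2$, we obtain
$$\langle S_l\Delta_l,g_l\rangle\ge\langle S_l\Delta_l,D_lS_l\Delta_l\rangle-C\eta_l\|\Delta_l\|^2\ge\|g_l\|^2-C\eta_l\|\Delta_l\|^2 .$$

For the pair $(p_1,p_2)$, equations (9) and (11) give $g_l=\Delta_l+O(\eta_l\|\Delta_l\|)$. For the pair $(p_1,q_1)$, they give $g_l=-\Delta_l+O(\eta_l\|\Delta_l\|)$. By (21), the directions $e_l$ and $u_l$ change by $O(\omega_l)$ in block $l$. Hence $S_{l+1}-S_l=O(\omega_l)$.

For an arbitrary pair in $\mathcal C$, the quantity $Q_l=\langle\Delta_l,S_l\Delta_l\rangle$ therefore satisfies
$$Q_{l+1}-Q_l\ge2a_l\|g_l\|^2-C\omega_l\|\Delta_l\|^2. \tag{22}$$

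**Step 4: covering the intermediate layers.** Let $\mathcal N_l$ be the least number of pieces of diameter at most $s_0$ into which the image of $\mathcal C$ at layer $l$ can be split. Then $\mathcal N_0\le C$. We claim that
$$\mathcal N_l\le C_\gamma e^{(1+\gamma)t_l}. \tag{23}$$

Fix $\Lambda\ge1$. The constants $C$ below do not depend on $\Lambda$. Divide the first $l$ blocks into consecutive windows with durations in $[\Lambda,\Lambda+1]$, followed by at most one shorter window. Call a full window *good* if the sum of $\omega_i$ over it is at most $e^{-2\Lambda}$. The sums of $\zeta_i$ and of $a_i^2$ over all blocks are bounded. So, by the first inequality in (12), all but $C_\Lambda$ windows are good. Every window is an $e^{C\Lambda}$-Lipschitz map, so the exceptional windows together multiply $\mathcal N$ by at most $C_\Lambda$.

Consider a good window from layer $j$ to layer $j'$, and a pair with $\|\Delta_j\|\le1$. By (21), $\|\Delta_i\|\le Ce^\Lambda$ throughout the window. Summing (22) over the window gives
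$$2\sum_ia_i\|g_i\|^2\le Q_{j'}-Q_j+C\le\langle e_{j'},\Delta_{j'}\rangle^2+C .$$
By (21) and Cauchy–Schwarz,
$$\|\Delta_{j'}\|\le C+\sum_ia_i\|g_i\|\le C\sqrt\Lambda\,\big(1+|\langle e_{j'},\Delta_{j'}\rangle|\big).$$

Now take a piece of diameter at most $s_0$ at layer $j$. Its image at layer $j'$ has diameter at most $Ce^\Lambda s_0$. Cut this image by hyperplanes orthogonal to $e_{j'}$ into at most $Ce^\Lambda$ slices of thickness $s_0$. By the last inequality, each slice has diameter at most $C\sqrt\Lambda\,s_0$. So each slice splits into at most $C\Lambda^{d/2}$ pieces of diameter $s_0$. Hence $\mathcal N_{j'}\le C\Lambda^{d/2}e^\Lambda\mathcal N_j$.

There are at most $t_l/\Lambda$ good windows. Choosing $\Lambda$ with $C\Lambda^{d/2}\le e^{\gamma\Lambda}$ proves (23).

**Step 5: proof of (c).** Let $0<\gamma<1/2$ and $\varepsilon\in[L^{-1/4},1]$. By (7), $\tau\ge(1-\gamma)\log(1/\varepsilon)-C_\gamma$. So there is a layer $l$ with
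$$(1-\gamma)\log(1/\varepsilon)-C_\gamma\le t_l\le\log(1/\varepsilon).$$
By (23), the image of $\mathcal C$ at this layer splits into at most $C_\gamma\varepsilon^{-1-\gamma}$ pieces of diameter at most $s_0$. By (19) and (16), the image of each piece at layer $L$ has diameter at most $Cs_0/s_l\le C_\gamma\varepsilon^{1-2\gamma}$. It is therefore covered by $C_\gamma\varepsilon^{-2d\gamma}$ balls of radius $\varepsilon$. Since $\gamma$ is arbitrary, this gives the upper bound on the covering number. The lower bound holds because $h_L(\Omega)$ is connected and has diameter at least $c$.

Finally, take a minimal cover of $h_L(\Omega)$ by open balls of radius $\varepsilon$. Its intersection graph is connected, because $h_L(\Omega)$ is. Walking around a spanning tree gives a polygonal path through all the centers. Its length is at most $4\varepsilon$ times the number of balls, and so at most $C_\gamma\varepsilon^{-\gamma}$. ∎
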